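# Schedulability Bounds for Parallel Real-Time Tasks with Priority Points beyond the Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** The schedulability of parallel DAG tasks is often summarized by a bound on utilization in terms of the tensity $\gamma$, the largest ratio of critical path length to relative deadline. The published bounds of this kind for global EDF and global rate-monotonic scheduling cross each other. We ask which priority rule has the best bound.

We show that ordering jobs by $r+(1+\sqrt\gamma)D$, where $r$ is the release time and $D$ the relative deadline, meets all deadlines up to normalized load $1-\sqrt\gamma$. For arbitrary deadlines, and among bounds valid for every number of processors, no job-level fixed-priority rule that keeps the jobs of each task in release order does better. In the same setting, with vertices allowed to finish early, we determine the exact bounds of global EDF and global deadline-monotonic scheduling. Both are strictly smaller at every tensity in $(0,1)$.

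For implicit deadlines, ordering jobs by $r+1.5D$ has a capacity augmentation bound of $2.58$. This is below the lower bound $2.618$ of global EDF. If vertices may finish early, no priority rule that sees only periods and release times has a bound below $1+\sqrt2$.

## I. Introduction

Since the work of Liu and Layland [1], real-time schedulers have been compared by the utilization up to which they guarantee all deadlines. For parallel tasks modeled as directed acyclic graphs (DAGs), such a guarantee must also depend on the *tensity* $\gamma$, which limits the fraction of a deadline that one path may occupy. A *utilization-tensity bound* gives the admissible normalized utilization $U$ as a function of $\gamma$. A *capacity augmentation bound* describes the point of this curve where $U=\gamma$.

For implicit deadlines, Jiang, Guan, Yang, Tang and Yi [2] give the bound
$$U\le \frac{(1-\gamma)(2-\gamma)}{4-\gamma}$$
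for global rate-monotonic scheduling (G-RM). They compare it with the bound $U\le(1-\gamma)^2$ stated in [3] for global earliest-deadline-first scheduling (G-EDF), and observe that the curves cross. G-EDF is ahead at small tensity and G-RM at large tensity.

The crossing suggests that the right priority order depends on the tensity. *Which priority rule is best at a given tensity, and what is its bound?*

We study the rule GEL($\theta$), which orders jobs by the *priority point* $r+\theta D$. It equals G-EDF for $\theta=1$ and approaches global deadline-monotonic scheduling (G-DM) as $\theta$ grows. It needs no information about the structure of the graphs. We measure demand by the normalized *load* $\ell$, which equals $U$ for implicit deadlines. All bounds are required to hold for every number of processors. The results are as follows.

- **A new bound.** GEL($1+\sqrt\gamma$) meets all deadlines if $\ell\le1-\sqrt\gamma$ (Theorem 1). For implicit deadlines this exceeds the bound of [2] at every tensity. It also exceeds every valid bound for G-EDF when $\gamma>(3-\sqrt5)/2\approx0.382$.

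- **Optimality for arbitrary deadlines.** Suppose deadlines may exceed periods and jobs of one task may overlap. Then no job-level fixed-priority rule that keeps the jobs of each task in release order has a larger bound (Theorem 2). This holds even if the rule knows the graphs and all future releases.

- **The exact crossing.** For arbitrary deadlines, the exact bound of G-EDF is $(1-\sqrt\gamma)^2$. If vertices may finish early, the exact bound of G-DM is $(3-\sqrt{1+8\gamma})/4$ (Theorem 3). These two curves cross, and both lie strictly below $1-\sqrt\gamma$.

- **A smaller capacity augmentation bound.** For implicit deadlines, GEL($3/2$) has a capacity augmentation bound of $2.58$ (Theorem 4). G-EDF cannot do better than $2.618$ [4], and the bound of [2] for G-RM is $3.186$. If vertices may finish early, rules that see only periods and release times cannot do better than $1+\sqrt2\approx2.414$, and among them $1-\sqrt\gamma$ is asymptotically optimal as $\gamma\to1$ (Theorem 5).

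The exact optimum for implicit deadlines is left open.

## II. Model

A finite set $\tau$ of sporadic tasks runs on $m$ identical unit-speed processors in continuous time. Task $\tau_i$ has a DAG, a relative deadline $D_i$ and a period $T_i$. Every vertex has a worst-case execution time (WCET). The *volume* $C_i$ is the sum of the WCETs, and the *critical path length* $L_i$ is the largest sum of WCETs along a path.

Releases of $\tau_i$ are at least $T_i$ apart, and every run has a first release. A job released at $r$ has the *window* $[r,r+D_i]$. Deadlines are *implicit* if $D_i=T_i$ for all $i$, and *arbitrary* if no relation is imposed.

An unfinished vertex is *eligible* once its job is released and its predecessors in that job have finished. As in [6], a job does not have to wait for earlier jobs of its task. The actual execution time of a vertex lies between zero and its WCET. A vertex with execution time zero finishes as soon as it is eligible.

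The maximum tensity and the normalized utilization are
$$\gamma_{\max}=\max_i \frac{L_i}{D_i},\qquad U=\frac1m\sum_i\frac{C_i}{T_i}.$$

Jobs of $\tau_i$ whose windows lie in an interval of length $t$ have total volume at most the demand bound function [7]
$$\mathrm{dbf}_i(t)=\max\Big\{0,\Big\lfloor\frac{t-D_i}{T_i}\Big\rfloor+1\Big\}\,C_i .$$
The *load* of $\tau$ is
$$\sup_{t>0}\ \frac1{mt}\sum_i \mathrm{dbf}_i(t).$$
For implicit deadlines it equals $U$.

### A. Runtime Scheduling and Schedulability

A *priority rule* assigns to the jobs of a run a total order that does not change over time. Vertices of one job are ordered by a fixed numbering. At each instant the $m$ eligible vertices of highest priority execute, or all of them if there are fewer. Preemption and migration are free.

A rule is *in-order* if each job has priority over the later jobs of the same task. We use the following in-order rules, with ties between tasks broken arbitrarily.

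- GEL($\theta$) prefers the job with the smaller priority point $r+\theta D_i$.
- G-EDF is GEL($1$).
- G-DM prefers the job with the smaller $D_i$. For implicit deadlines it is G-RM.

**Definition 1.** Let $0<\ell<1$ and $0<\gamma<1$. A rule *guarantees* $(\ell,\gamma)$ if, for every $m$, it meets all deadlines in every run of every task set with load at most $\ell$ and $\gamma_{\max}\le\gamma$. It has a *capacity augmentation bound* of $\rho$ if it guarantees $(1/\rho,1/\rho)$.

Deadlines are arbitrary unless we say otherwise. For implicit deadlines, Definition 1 gives the usual capacity augmentation bound [4].

## III. Background and Existing Results

An instant is *busy* if all $m$ processors execute. Let $B(s,t)$ be the busy time in $[s,t)$, and let $Y(s,t)=t-s-B(s,t)$. The following fact goes back to Graham [8].

**Lemma 1.** If a job of $\tau_i$ is released at $s$ and is unfinished at $t\ge s$, then $Y(s,t)<L_i$.

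*Proof.* At an instant that is not busy, all eligible vertices execute. The longest remaining path of the job, measured in actual execution times, then shrinks at rate one. Its length is at most $L_i$ at $s$ and is positive at $t$. ∎

Our counterexamples use the following graph, a shape familiar from the lower bound of Li et al. [4].

**Definition 2.** An *$(h,w)$-broom* consists of a *head* of WCET $h$ that precedes $mK$ independent *leaves* of WCET $w/K$ each, where $K$ is a positive integer.

Its volume is $h+mw$ and its critical path length is $h+w/K$. Leaves will always execute for their full WCET. If they receive either all processors or none at each instant, they run in $K$ rounds of $m$ and occupy the platform for a total time $w$.

In every counterexample we choose $\lambda<\ell$ and $h<\gamma$ first, then a small $\eta>0$, then a large $K$, and finally a large $m$. The load and tensity will be at most $\lambda$ and $h$, up to errors that these choices make arbitrarily small.

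The next lemma is the construction of [4], with utilization and tensity kept as separate parameters.

**Lemma 2.** For implicit deadlines, G-EDF does not guarantee $(\ell,\gamma)$ if $\ell>(1-\gamma)^2$. In particular, its capacity augmentation bound is at least $(3+\sqrt5)/2$.

*Proof.* Choose $\lambda>(1-h)^2$. Release an $(h,\lambda)$-broom of period $1$ at time $0$. At time $h$, release a single vertex of period $T=1-h+\eta$ and WCET $hT$. The normalized utilization is $\lambda+2h/m$. The single vertex has the later deadline, so it waits for $\lambda>(1-h)T$ and misses its deadline. ∎

None of the sufficient conditions in [2], [3], [5] is used in our proofs.

## IV. Straightforward Results for G-EDF and G-DM

Suppose a job $J$ with release time $r$ and relative deadline $D$ misses its deadline $d=r+D$. Delete all jobs of lower priority than $J$ and all jobs released at or after $d$. This does not change how the other jobs execute before $d$.

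Finitely many jobs remain. Run them to completion, and call the result the *reduced schedule*. In proofs of sufficient conditions, $B$ and $Y$ refer to this schedule, and a job that has not yet been released counts as unfinished. If $\gamma_{\max}\le\gamma$, Lemma 1 gives
$$B(r,d)>(1-\gamma)D. \tag{1}$$

We extend the window of $J$ backwards, in the manner of Baker [9] and Bonifaci et al. [6].

**Lemma 3.** Suppose $\gamma_{\max}\le\gamma$ and $J$ misses its deadline. Let $0<c<1$ and $\epsilon=\gamma/(1-c)$. There is an $x\ge0$ such that, in the reduced schedule:

1. the jobs unfinished at $r-x$ have total volume greater than $m\big(cx+(1-\gamma)D\big)$;
2. each such job of $\tau_i$ is released no earlier than $r-x-\epsilon D_i$.

*Proof.* The function $B(r-x,r)-cx$ is continuous on $x\ge0$, vanishes at $0$, and tends to $-\infty$. Let $x$ maximize it and put $t=r-x$. Then $B(t,r)\ge cx$, and the first claim follows from (1).

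For $s\le t$, maximality gives $B(s,t)\le c(t-s)$, so $Y(s,t)\ge(1-c)(t-s)$. If a job of $\tau_i$ is released at $s$ and is unfinished at $t$, Lemma 1 gives $(1-c)(t-s)<\gamma D_i$. This is the second claim. ∎

**Lemma 4.** G-EDF guarantees $(\ell,\gamma)$ if $\ell\le(1-\sqrt\gamma)^2$. G-DM guarantees $(\ell,\gamma)$ if $\gamma\le(1-\ell)(1-2\ell)$.

*Proof.* Suppose $J$ misses its deadline, and consider the jobs counted in Lemma 3.

*G-EDF.* Take $c=1-\sqrt\gamma$, so that $\epsilon=1-c$. A counted job of $\tau_i$ has its deadline by $d$. Hence $r-x-\epsilon D_i+D_i\le d$, that is, $D_i\le(x+D)/c$. All counted windows therefore lie in an interval of length
$$(x+D)(1+\epsilon/c)=(x+D)/c.$$
The counted volume is at most $m\ell(x+D)/c\le mc(x+D)$. Since $c\le1-\gamma$, this contradicts Lemma 3.

*G-DM.* Take $c=\ell$. A counted job of $\tau_i$ has $D_i\le D$ and is released before $d$. All counted windows lie in an interval of length $x+(2+\epsilon)D$. Lemma 3 gives $\ell(2+\epsilon)>1-\gamma$, which rearranges to $\gamma>(1-\ell)(1-2\ell)$. ∎

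Theorem 3 will show that both conditions are exact.

## V. New Analysis for Priority Points beyond the Deadline

### A. Load-Tensity Bound

By Lemma 3, work of $\tau_i$ can be carried into the analyzed interval from up to $\epsilon D_i$ earlier. Moving the priority point $\epsilon D_i$ past the deadline removes the same length at the other end. Every task is then charged for an interval of the same length, whatever its own deadline.

**Lemma 5.** GEL($\theta$) guarantees $(\ell,\gamma)$ if
$$1+\frac{\gamma}{1-\ell}\ \le\ \theta\ \le\ \frac{1-\gamma}{\ell}. \tag{2}$$

*Proof.* Suppose $J$ misses its deadline, and apply Lemma 3 with $c=\ell$. Every job of the reduced schedule has its priority point by $r+\theta D$. So the counted jobs of $\tau_i$ are released in
$$[\,r-x-\epsilon D_i,\ \ r+\theta D-\theta D_i\,].$$
Their windows lie in an interval of length
$$x+\theta D+(1+\epsilon-\theta)D_i\ \le\ x+\theta D .$$
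The position of this interval depends on $i$, but the bound on its length does not. The counted volume is thus at most
$$\sum_i\mathrm{dbf}_i(x+\theta D)\le m\ell(x+\theta D)\le m\big(\ell x+(1-\gamma)D\big).$$
This contradicts Lemma 3. ∎

**Theorem 1.** If $\ell\le1-\sqrt\gamma$, then GEL($1+\sqrt\gamma$) guarantees $(\ell,\gamma)$.

*Proof.* We have $\gamma/(1-\ell)\le\sqrt\gamma$ and $\ell(1+\sqrt\gamma)\le1-\gamma$, so (2) holds. ∎

The scheduler does not have to know the tensity. Under the same hypothesis, $\theta=2-\ell$ also satisfies (2). Moreover, the single rule GEL($2$) satisfies (2) whenever $\ell\le(1-\gamma)/2$, which already exceeds the G-RM bound of [2] for every $\gamma\in(0,1)$.

The proofs use only the volume and critical path length of each job. They remain valid if the graph changes from job to job within the limits $C_i$ and $L_i$.

### B. Tightness for Arbitrary Deadlines

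We use two tasks, both with relative deadline $1$:

- the *stream*, an $(h,\lambda\eta)$-broom with period $\eta$;
- the *block*, an $(h,\lambda)$-broom with period $1/\eta$.

Their tensity is at most $h+1/K$. Their demand is zero for $t<1$. For $t\ge1$, the demand bound functions count at most $(t-1)/\eta+1$ stream jobs and $1+\eta t$ block jobs. The load is therefore at most
$$\lambda(1+2\eta)+\frac{1/\eta+3}{m}.$$

The stream builds up a backlog on its own, because the leaves of older jobs delay the heads of younger ones.

**Lemma 6.** Let $m\ge1/\eta+1$. Let the stream alone release job $k$ at time $k\eta$, for $k=0,1,\dots$, under an in-order rule, with all vertices taking their WCET. Let $mQ_k$ be the leaf work of jobs $0,\dots,k-1$ that remains at $k\eta$. If no deadline is missed, then for all large $k$,
$$Q_k\ \ge\ \frac{\lambda(h-2\eta)}{1-\lambda}. \tag{3}$$

*Proof.* Call a job *pending* if it is released and unfinished. At most $m$ jobs are pending at any time. By induction over the scheduling events, each instant is of one of two kinds:

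- no leaf is eligible, and the heads of all pending jobs execute;
- the leaves of the oldest pending job occupy all processors.

Indeed, unfinished heads advance together, so an older head never finishes after a younger one. If any leaf is eligible, the oldest pending job therefore has eligible leaves. That job has the highest priority, so its leaves run in full rounds.

It follows that job $k$ has response time $h+Q_k+\lambda\eta$. Put $Q=\liminf_k Q_k\le1$. All sufficiently late jobs have response time greater than $h+Q$.

Hence, for large $k$, at least $(h+Q)/\eta-1$ older jobs are pending at $k\eta$. At most one of them has started its leaves. Thus
$$Q_k\ge\lambda(h+Q-2\eta).$$
Taking the lower limit gives $Q\ge\lambda(h-2\eta)/(1-\lambda)$. Substituting this into the last inequality gives (3). ∎

**Theorem 2.** For arbitrary deadlines, no in-order priority rule guarantees $(\ell,\gamma)$ if $\ell>1-\sqrt\gamma$. This holds even if all vertices take their WCET and the rule knows the entire run in advance.

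*Proof.* The hypothesis is equivalent to $\ell+\gamma/(1-\ell)>1$. Choose $\lambda$ and $h$ with
$$\lambda+\frac h{1-\lambda}>1. \tag{4}$$

If the stream alone misses a deadline, we are done. Otherwise fix $k$ satisfying (3) and put $r=k\eta$. Release stream jobs $0,\dots,k$, and one block job at $r$. Before $r$, every in-order rule produces the schedule of Lemma 6.

Let $J$ be the one of lower priority among the two jobs released at $r$. Since the rule is in-order, $J$ has the lowest priority of all jobs. Let $f$ be its finish time.

Call leaf work *residual* if it is executed while its job has fewer than $m$ unfinished leaves. Each job has at most $m/K$ residual work, and at most $1/\eta+2$ jobs are pending at $r$. We make two observations.

1. *While the head of $J$ executes, all executing leaf work is residual.* At such an instant, fewer than $m$ vertices of other jobs are eligible.

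2. *All non-residual leaf work is done by $f$.* Whenever the head of $J$ executes, every other unfinished head executes too. So all heads have finished once the head of $J$ has. After that, a leaf of $J$ executes only when every other job has fewer than $m$ unfinished leaves.

The head of $J$ takes time $h$. The non-residual leaf work that remains at $r$ is executed in the rest of $[r,f)$, at rate at most $m$. Therefore
$$f-r\ \ge\ h+Q_k+\lambda-\frac{1/\eta+2}{K}.$$
By (3) and (4), the right side exceeds $1$ when $\eta$ is small and $K$ is large. So $J$ misses its deadline. ∎

**Theorem 3.** For arbitrary deadlines:

1. G-EDF guarantees $(\ell,\gamma)$ if and only if $\ell\le(1-\sqrt\gamma)^2$.
2. With vertices allowed to finish early, G-DM guarantees $(\ell,\gamma)$ if and only if $\gamma\le(1-\ell)(1-2\ell)$, that is, $\ell\le(3-\sqrt{1+8\gamma})/4$.

*Proof.* Sufficiency is Lemma 4. We construct a deadline miss when each condition fails.

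*G-EDF.* Choose $\lambda$ and $h$ with $h>(1-\sqrt\lambda)^2$. Take numbers
$$1/\lambda=a_1>a_2>\dots>a_{n+1}=1$$
whose consecutive differences are at most $h-(1-\sqrt\lambda)^2$. Put $x_0=1$ and $x_j=a_jx_{j-1}$. Define
$$w_1=1,\qquad w_j=\lambda(x_j-x_{j-1})\quad(2\le j\le n+1),$$
$$h_j=x_j-x_{j-1}-w_{j+1}\quad(1\le j\le n).$$
Then $w_{n+1}=0$ and $w_1+\dots+w_j=\lambda x_j$. Also
$$\frac{h_j}{x_j}=\Big(1-\frac1{a_j}\Big)(1-\lambda a_j)+\lambda(a_j-a_{j+1}).$$
The first term is nonnegative, and it is at most $(1-\sqrt\lambda)^2$ because $\lambda a_j+1/a_j\ge2\sqrt\lambda$. Hence $0<h_j\le hx_j$.

For $1\le j\le n$, let $\tau_j$ be an $(h_j,w_j)$-broom with $D_j=x_j-j\eta$ and $T_j=1/\eta$. Its tensity tends to at most $h$. The load is at most
$$\lambda\max_j\frac{x_j}{D_j}+\eta\lambda x_n+O(1/m),$$
where the three terms account for the leaves of first jobs, the leaves of later jobs, and the heads. This tends to $\lambda$.

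Release one job of each $\tau_j$ at $-x_j$, with all vertices taking their WCET. Its deadline is $-j\eta$, so a larger index has a higher priority.

By downward induction, the leaves of job $j$ occupy all processors during $[-x_{j-1},-x_{j-1}+w_j)$. Indeed, job $j$ waits for $w_{j+1}$ after its release. All jobs of higher priority have then finished, and its head runs for $h_j$, until $-x_{j-1}$.

So job $1$ finishes at $-x_0+w_1=0$, after its deadline $-\eta$.

*G-DM.* The condition fails exactly when $2\ell+\gamma/(1-\ell)>1$. Choose $\lambda$ and $h$ with $2\lambda+h/(1-\lambda)>1$. To the stream and the block, add a task with one vertex of WCET $h$, deadline $1+\eta$ and period $1/\eta$. It has the lowest priority and adds $O(1/m)$ to the load.

As before, we may fix $r=k\eta$ satisfying (3). The stream continues to release periodically, and the other two tasks each release one job at $r$. We shorten the heads as follows.

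- A head released at or after $r$ takes time zero.
- An earlier head takes exactly the time that it received before $r$ in the schedule of Lemma 6.

This leaves the schedule before $r$ unchanged. From the moment a shortened head finishes until $r$, all processors are occupied by leaves of older jobs, which keep their priority.

From $r$ on, the stream and the block have only leaves to execute. These run in full rounds and occupy all processors whenever any of them remain.

Suppose the third job takes its WCET and finishes at $r+s$. At least $s/\eta$ stream jobs are released in $[r,r+s)$, so
$$s\ \ge\ h+Q_k+\lambda+\lambda s .$$
By (3), $s$ is at least a quantity that tends to
$$\frac{\lambda+h/(1-\lambda)}{1-\lambda}>1$$
as $\eta\to0$. For small $\eta$, the job misses its deadline. ∎

To compare the two exact curves, put $s=\sqrt\ell$. Then
$$(1-\ell)(1-2\ell)-(1-\sqrt\ell)^2=2s(1-s)(1-s-s^2).$$
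So they cross once, at $\ell=(3-\sqrt5)/2$ and $\gamma=(7-3\sqrt5)/2\approx0.146$. G-DM is the better of the two at larger tensity. The optimal curve $\gamma=(1-\ell)^2$ lies strictly above both.

Setting $\ell=\gamma$ gives the exact capacity augmentation bounds for arbitrary deadlines. They are $4$ for G-EDF, $2+\sqrt2$ for G-DM, and $(3+\sqrt5)/2$ for the best in-order rule.

### C. Capacity Augmentation Bound for Implicit Deadlines

The stream has a deadline much longer than its period. With implicit deadlines, demand comes in whole jobs that are a full deadline apart, and Theorem 1 can be improved.

The idea is to count unfinished jobs twice: once at the start of the extended window, and once at the release of a job carried into it. The tasks that carry in more than their share turn out to be of limited help in delaying one another.

**Lemma 7.** Let $\theta\ge1$, and put
$$c=\frac{1-\gamma}{\theta},\qquad \epsilon=\frac{\gamma}{1-c},\qquad \delta=1+\epsilon-\theta.$$
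Assume $0\le\delta\le1-\ell$ and $\epsilon\le(1-\delta)^2$. Put
$$\beta=\frac{\epsilon}{1-\delta},\qquad A=\beta\ell+1+\gamma-\theta.$$
If $A^2<3\epsilon(c-\ell)$, then GEL($\theta$) guarantees $(\ell,\gamma)$ for implicit deadlines.

*Proof.* Suppose $J$ misses its deadline, and consider the reduced schedule. Let $P=r+\theta D$ be the priority point of $J$. Write $v_j=C_j/(mT_j)$, so that $\sum_jv_j=U\le\ell$.

*Step 1: the extended window.* Define
$$R(x)=B(P-x,\infty),\qquad y(x)=x-R(x).$$
For $x'\ge x$ we have $y(x')-y(x)=Y(P-x',P-x)$, so $y$ is nondecreasing.

By (1), $R(\theta D)>c\,\theta D$. Since $R$ is continuous and bounded, there is a largest $x>0$ with $R(x)=cx$. Choose the unit of time so that this $x$ equals $1$. Then
$$y(1)=1-c,\qquad y(x)\ge(1-c)x\quad(x\ge1). \tag{5}$$

Let $z_j(x)$ be $T_j$ times the number of jobs of $\tau_j$ that are unfinished at $P-x$. Only these jobs execute after $P-x$, so
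$$R(x)\le\sum_jv_jz_j(x). \tag{6}$$

Suppose $z_j(x)>0$, and let $P-x'$ be the earliest release among these jobs. The latest release is at most $P-\theta T_j$. This gives the first inequality below. The second follows from Lemma 1 if $x'\ge x$, and from monotonicity otherwise:
$$z_j(x)+(\theta-1)T_j\le x',\qquad y(x')\le y(x)+\gamma T_j. \tag{7}$$

For $x\ge1$, we claim that $(1-c)x'\le y(x)+\gamma T_j$. If $x'\ge1$, this follows from (5) and (7). If $x'<1$, then $(1-c)x'<y(1)\le y(x)$. Combining the claim with (7) gives
$$z_j(x)\le\frac{y(x)}{1-c}+\delta T_j\qquad(x\ge1). \tag{8}$$
This also holds when $z_j(x)=0$.

*Step 2: tasks with an excess.* Put $e_j=z_j(1)-1$ and $H=\{j:e_j>0\}$. Define
$$N=-\sum_{j\notin H}v_je_j,\qquad S=\sum_jv_jz_j(1)-c .$$
Then $N\ge0$, and $S\ge0$ by (6). By these definitions,
$$c-U=\sum_{i\in H}v_ie_i-N-S. \tag{9}$$

Fix $i\in H$. Let $P-x_i$ be the earliest release of a job of $\tau_i$ that is unfinished at $P-1$. By (7), $x_i>1$ and $y(x_i)\le1-c+\gamma T_i$.

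Put $\Delta_{ij}=z_j(x_i)-z_j(1)$. Applying (6) and (7) to $x_i=y(x_i)+R(x_i)$ yields
$$e_i\le S+(1+\gamma-\theta)T_i+\sum_jv_j\Delta_{ij}. \tag{10}$$

By (8), $\Delta_{ij}\le\epsilon T_i+\delta T_j-e_j$. Also, $\Delta_{ij}$ is a nonnegative integer multiple of $T_j$. So either $\Delta_{ij}=0$ or
$$T_j\le\Delta_{ij}\le\beta T_i-\frac{e_j}{1-\delta}.$$
In particular, $\Delta_{ij}=0$ for every $j\in H$ with $T_j\ge\beta T_i$. Let $V_i$ be the sum of $v_j$ over these $j$. Then (10) gives
$$e_i\le S+\frac{N}{1-\delta}+T_i(A-\beta V_i).$$

Multiply by $v_i$, sum over $H$, and insert the result in (9). Since $\sum_{i\in H}v_i\le\ell\le1-\delta\le1$, the coefficients of $S$ and $N$ are nonpositive. Hence
$$c-\ell\le\sum_{i\in H}v_iT_i(A-\beta V_i). \tag{11}$$

*Step 3: bounding the sum.* Let $H_1$ consist of the tasks in $H$ with exactly one job unfinished at $P-1$. By (8) at $x=1$,
$$1<T_i\le\frac1{1-\delta}\quad(i\in H_1),\qquad T_i\le\frac1{2-\delta}\le\frac1{2(1-\delta)}\quad(i\in H\setminus H_1).$$

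The assumption $\epsilon\le(1-\delta)^2$ gives $\beta\le1$ and $\beta T_i\le1$ for all $i\in H$. So $V_i$ counts all of $H_1$, and also every $j\in H$ with $T_j\ge T_i$.

Put $p=\sum_{i\in H_1}v_i$ and $b=\max\{0,A-\beta p\}$. The tasks of $H_1$ contribute at most $pb/(1-\delta)$ to (11).

List the tasks of $H\setminus H_1$ by nonincreasing period. For each of them, $V_i$ is at least $p$ plus the sum of the weights $v_j$ in the list up to and including $i$. Therefore
$$\sum_{i\in H\setminus H_1}v_i\max\{0,A-\beta V_i\}\le\int_0^\infty\max\{0,b-\beta s\}\,ds=\frac{b^2}{2\beta}.$$

Using $\beta pb=(A-b)b$, we conclude that
$$c-\ell\le\frac1{1-\delta}\Big(pb+\frac{b^2}{4\beta}\Big)=\frac{Ab-\frac34b^2}{\epsilon}\le\frac{A^2}{3\epsilon}.$$
This contradicts the hypothesis. ∎

**Theorem 4.** For implicit deadlines:

1. GEL($3/2$) has a capacity augmentation bound of $250/97<2.58$.
2. For every $\gamma\in(0,1)$, some GEL($\theta$) guarantees $(\ell,\gamma)$ for some $\ell>1-\sqrt\gamma$.

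*Proof.* For the first claim, take $\theta=3/2$ and $\ell=\gamma=97/250=0.388$. Then
$$c=0.408,\qquad \epsilon=\frac{97}{148},\qquad 1-\delta=\frac{125}{148},\qquad \beta=0.776,\qquad A=0.189088 .$$
We have $0\le\delta\le1-\ell$ and $\epsilon<0.66<0.71<(1-\delta)^2$. Finally,
$$A^2<0.036<0.039<3\epsilon(c-\ell),$$
so Lemma 7 applies.

For the second claim, take $\ell=1-\sqrt\gamma$ and $\theta=1+\sqrt\gamma-\xi$. At $\xi=0$ we have $c=\ell$, $\epsilon=\sqrt\gamma$ and $\delta=A=0$. For small $\xi>0$, both $\delta$ and $c-\ell$ are positive and of order $\xi$, whereas $A^2=O(\xi^2)$. All hypotheses of Lemma 7 then hold strictly, so they still hold for a slightly larger $\ell$. ∎

### D. Lower Bounds for Implicit Deadlines

Call a priority rule *workload-oblivious* if its order depends only on the periods, the release times, $m$, and the pair $(\ell,\gamma)$ to be guaranteed. For implicit deadlines, G-EDF, G-RM and the rules in Theorems 1 and 4 are of this kind.

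**Lemma 8.** Let $0<h<\gamma$, $0<\lambda<\ell$ and $h+\lambda\le1$. Suppose an integer $n\ge2$ and a number $T>0$ satisfy
$$(1-h)T<\lambda,\qquad 1-h<n\lambda T,\qquad (n-2h)T<h+\lambda. \tag{12}$$
If vertices may finish early, no workload-oblivious rule guarantees $(\ell,\gamma)$ for implicit deadlines.

*Proof.* Take a long task of period $1$ and a short task of period $T$. Release one long job at $0$, and short jobs at
$$r_j=(j-1-h)T+\eta\qquad(1\le j\le n).$$
By (12), we can choose $\eta>0$ so that $r_n+(1-h)T<h+\lambda$.

In both cases below, the normalized utilization is $\lambda+2h/m$ and the tensity is $h+\lambda/K$. Fix $K$ and $m$ so that these are at most $\ell$ and $\gamma$. The order of the jobs is now determined, and we choose the graphs afterwards.

*Case 1: all short jobs have priority over the long job.* Make the long task a single vertex of length $h$, and the short task an $(hT,\lambda T)$-broom. The first head takes its WCET, and the other heads take time zero.

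The leaves occupy all processors in $n$ intervals of length $\lambda T$, which start at $\eta,r_2,\dots,r_n$. Since $\lambda\le1-h$, these intervals are disjoint and lie in $[0,1]$. The long job receives at most $1-n\lambda T<h$ in its window and misses its deadline.

*Case 2: the long job has priority over some short job $j$.* Make the long task an $(h,\lambda)$-broom, and the short task a single vertex of WCET $hT$. Short job $j$ takes its WCET, and the other short jobs take time zero.

The interval $[r_j,r_j+T]\cap[0,h+\lambda]$ is longer than $(1-h)T$, because each of
$$T,\qquad r_j+T,\qquad h+\lambda-r_j,\qquad h+\lambda$$
exceeds $(1-h)T$. Choose a subinterval whose length is greater than $(1-h)T$ and at most $\lambda$. It lies in $[s,s+\lambda]$ for some $s\in[0,h]$.

Let the long head take time $s$. Its leaves then occupy all processors throughout this subinterval. Short job $j$ receives less than $hT$ in its window and misses its deadline. ∎

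**Theorem 5.** Consider implicit deadlines, with vertices allowed to finish early.

1. No workload-oblivious rule has a capacity augmentation bound below $1+\sqrt2$.
2. If $\gamma>2/3$, no workload-oblivious rule guarantees $(\ell,\gamma)$ with
$$\ell>\frac{(1-\gamma)(2-\gamma)}{2\gamma}.$$

*Proof.* For the first claim, let $\ell=\gamma>\sqrt2-1$. Take $h=\lambda$ slightly above $\sqrt2-1$, with $n=2$ and $T=1/\sqrt2$. Each inequality in (12) reduces to $1-h<\sqrt2\,h$, which holds.

For the second claim, take $h\in(2/3,\gamma)$ close enough to $\gamma$ that we can choose
$$\frac{(1-h)(2-h)}{2h}<\lambda<\min\{\ell,1-h\}.$$
Let $n=4$ and $T=h/(4-2h)$. The first inequality of (12) holds because $T<1/2$ and $\lambda>(1-h)/2$. The second is the lower bound on $\lambda$. The third reads $h<h+\lambda$. ∎

The ratio of the limit in the second claim to $1-\sqrt\gamma$ is $(1+\sqrt\gamma)(2-\gamma)/(2\gamma)$, which tends to $1$ as $\gamma\to1$. Thus the best workload-oblivious bound for implicit deadlines is asymptotic to $(1-\gamma)/2$, and GEL($2$) attains this rate. In the same limit, the G-RM bound of [2] is asymptotic to $(1-\gamma)/3$, and G-EDF guarantees at most $(1-\gamma)^2$.

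## VI. Numerical Comparison

The table evaluates the closed-form bounds on the normalized load, rounded to three decimals.

| Bound | Deadlines | $\gamma=0.1$ | $0.3$ | $0.5$ | $0.7$ | $0.9$ |
|---|---|---|---|---|---|---|
| GEL($1+\sqrt\gamma$), Theorem 1 | arbitrary or implicit | 0.684 | 0.452 | 0.293 | 0.163 | 0.051 |
| G-EDF, exact | arbitrary | 0.468 | 0.205 | 0.086 | 0.027 | 0.003 |
| G-DM, exact | arbitrary | 0.415 | 0.289 | 0.191 | 0.108 | 0.034 |
| G-RM, bound of [2] | implicit | 0.438 | 0.322 | 0.214 | 0.118 | 0.035 |
| G-EDF, upper limit from Lemma 2 | implicit | 0.810 | 0.490 | 0.250 | 0.090 | 0.010 |

The first row exceeds the last exactly when $\gamma>(3-\sqrt5)/2$. For implicit deadlines and smaller tensity, we claim no advantage of Theorem 1 over G-EDF.

## VII. Related Work

For global scheduling of implicit-deadline DAG tasks, Li et al. [4] proved a capacity augmentation bound of $4-2/m$ for G-EDF and the lower bound $(3+\sqrt5)/2$. A matching upper bound is stated in [5], and its utilization-tensity version in [3]. For G-RM, successive bounds are $3.732$ [5], $3.621$ [14] and $3.186$ [2]. The comparison of the two curves in [2] prompted our question.

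Bonifaci et al. [6] proved speedup factors $2-1/m$ for G-EDF and $3-1/m$ for G-DM with arbitrary deadlines. Speedup factors compare a rule with an optimal scheduler, and are not conditions on load and tensity. Section IV adapts their window argument and that of Baker [9]. Our contribution for these two rules is the tightness in Theorem 3.

Sun et al. [15] showed that G-EDF has no constant utilization-based capacity augmentation bound for constrained deadlines. We use load for this reason. When all relative deadlines are equal, every GEL($\theta$) is first-in-first-out scheduling, whose maximum flow time on DAG jobs was analyzed by Agrawal et al. [17].

Scheduling by priority points is an established idea. It was studied by Leontyev and Anderson [10], and Erickson et al. [11] chose priority points to reduce lateness bounds for sequential tasks. Back et al. [12] shift the deadline by a multiple of the execution time. The closest rule to ours is suspension-aware EDF, considered by Günzel et al. [13], which shifts the deadline by a multiple of the suspension time on one processor. They give schedulability tests and evaluate the choice of the multiple numerically. Our contribution is the choice of the shift for DAG tasks, the resulting closed-form bounds, and the lower bounds.

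Federated scheduling has a capacity augmentation bound of $2$ for implicit deadlines [5]. It dedicates processors according to each task's volume and critical path length, so it is not a priority rule in our sense. For constrained deadlines it has no constant speedup factor [16].

## VIII. Conclusions

For arbitrary-deadline DAG tasks, the best load-tensity bound that an in-order priority rule can guarantee for every number of processors is $1-\sqrt\gamma$. It is attained by placing each priority point $\sqrt\gamma\,D$ after the deadline. G-EDF and G-DM fall strictly short of it at every tensity.

For implicit deadlines, placing the priority point half a period after the deadline gives a capacity augmentation bound of $2.58$, which G-EDF cannot attain. With early completions allowed, the best bound of a workload-oblivious rule lies between $1+\sqrt2$ and $2.58$. We have not closed this gap. It is also open whether Theorem 2 extends to rules that reorder the jobs of one task.
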